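# A SHORT PROOF OF CONVERGENCE FOR CROMBEZ'S NON-MONOTONE PARALLEL ITERATION

Claude

*Autonomous unpublished manuscript*

Crombez's parallel projection algorithm takes periodic big steps that may increase the distance to the feasible set. He proved that, for finitely many closed convex sets with a common point in a Euclidean space, it nevertheless converges to such a point. We give a short, self-contained proof of this theorem under its original hypotheses. One expansion of a square treats the ordinary and the big steps together. After summation it yields a single inequality, which shows both that a cluster point is feasible and that the whole sequence converges to it.

*Keywords:* convex feasibility problems, parallel projection methods, non-monotone iteration

*AMS Subject Classification:* 47H09, 65K05, 90C25

## 1. INTRODUCTION

Let $C_1,\dots,C_n$ be closed convex sets in $\mathbb R^m$ whose intersection $C^*$ is nonempty. The convex feasibility problem asks for a point of $C^*$, and projection methods approach it by means of the projections $P_j$ onto the individual sets $C_j$; see [1] for a survey. Most of these methods are Fejér monotone: no step increases the distance to any point of $C^*$. The extrapolated parallel method, which goes back to Pierra [9], is an example.

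A monotone sequence may advance very slowly through a narrow region between the sets. For this reason Crombez [5] replaced every $N$th step of the extrapolated method by a big step, whose length depends on the preceding $N-1$ steps, and proved that convergence is preserved. A sequential algorithm of this kind appears in [6], and a subgradient variant in [7]. Related ideas occur in [10], where the progress of one step determines the deviation permitted in the next, and in [3], where random relaxation coefficients may exceed $2$.

The only proof of Crombez's theorem known to us is the original one; we have not compared the proofs in [6, 7], which concern other algorithms. That proof transfers the iteration to the product space $(\mathbb R^m)^n$ by two lemmas, imports three geometric relations from [4], and estimates the big step through an intermediate point. Convergence is then established in three stages: a distinguished subsequence has a feasible cluster point, it has no other cluster point, and the remaining iterates follow it.

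The proof below stays in $\mathbb R^m$ and relies on none of those auxiliary results. It uses the obtuse-angle property of a projection, convexity of the squared norm, continuity of distance functions, and the Bolzano–Weierstrass theorem. Its main point is inequality (5), which compares an iterate produced by a big step with *every* later iterate, and measures the gain by a *continuous* function vanishing exactly on $C^*$. Two substitutions in this inequality replace the three stages.

The ingredients have well-known sources. The one-step estimate is the standard computation for extrapolated projections (compare [2, 8]), used here without an upper bound on the relaxation coefficient. Paying for a big step with the preceding ordinary steps is Crombez's idea [5, (16)]. Taking a cluster point as the reference point is the usual device for Fejér monotone sequences [1]. Our contribution is their arrangement into a direct proof.

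In Section 2 we state the algorithm and estimate one step. In Section 3 we prove convergence, and observe that the proof also covers the unequal weights and the variable spacing of big steps suggested in [5]. Section 4 shows by an example that the hypothesis $\alpha<1$ on the parameter of the big step cannot be weakened to $\alpha\le1$.

## 2. DESCRIPTION OF THE ALGORITHM

**2.1.** We write $\langle\ ,\ \rangle$ and $|\ |$ for the inner product and norm of $\mathbb R^m$. For a point $\mathbf x$ and an iterate $\mathbf x_k$, put

$$f(\mathbf x)=\frac1n\sum_{j=1}^n|P_j\mathbf x-\mathbf x|^2,\qquad \mathbf d_k=\frac1n\sum_{j=1}^n(P_j\mathbf x_k-\mathbf x_k).$$

The function $f$ is the mean squared distance to the sets $C_j$. It is therefore continuous and nonnegative, and it vanishes exactly on $C^*$. In this notation the iteration of [5] reads as follows.

**Algorithm.** Fix integers $J>N>2$, a number $0<\alpha<1$ and a point $\mathbf x_0\in\mathbb R^m$. Let $K=\{J,J+N,J+2N,\dots\}$. Given $\mathbf x_k\notin C^*$, put

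$$\lambda_{k+1}=\frac{f(\mathbf x_k)}{|\mathbf d_k|^2},\qquad \mathbf x_{k+1}=\mathbf x_k+(\lambda_{k+1}+\gamma_{k+1})\,\mathbf d_k, \tag{1}$$

where $\gamma_{k+1}$ is chosen in one of two ways.

(i) If $k\notin K$ (an *ordinary step*), then $\gamma_{k+1}=0$.

(ii) If $k\in K$ (a *big step*), then

$$\gamma_{k+1}=\lambda_{k+1}\sqrt{1+\frac{\alpha M_{k+1}}{|\lambda_{k+1}\mathbf d_k|^2}},\qquad M_{k+1}=\sum_{i=k+1-N}^{k-1}|\mathbf x_{i+1}-\mathbf x_i|^2. \tag{2}$$

If $\mathbf x_k\in C^*$, the quotient in (1) is $0/0$ and the problem is solved. As usual, the sequence is then understood to be constant from that index on.

**2.2.** Let $\mathbf v\in C^*$. The obtuse-angle property $\langle\mathbf v-P_j\mathbf x_k,\,P_j\mathbf x_k-\mathbf x_k\rangle\ge0$ can be written as

$$|P_j\mathbf x_k-\mathbf x_k|^2\le\langle\mathbf v-\mathbf x_k,\,P_j\mathbf x_k-\mathbf x_k\rangle.$$

Averaging over $j$ gives the second of the inequalities

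$$|\mathbf d_k|^2\le f(\mathbf x_k)\le\langle\mathbf v-\mathbf x_k,\mathbf d_k\rangle; \tag{3}$$

the first is convexity of $|\ |^2$. Hence for $\mathbf x_k\notin C^*$ we have $\mathbf d_k\ne\mathbf 0$ and $\lambda_{k+1}\ge1$. In particular, the algorithm is well defined.

Write $\lambda,\gamma$ for $\lambda_{k+1},\gamma_{k+1}$. By (3) we have $\langle\mathbf v-\mathbf x_k,\mathbf d_k\rangle\ge\lambda|\mathbf d_k|^2$, so expanding the square gives

$$
\begin{aligned}
|\mathbf x_{k+1}-\mathbf v|^2-|\mathbf x_k-\mathbf v|^2
&=(\lambda+\gamma)^2|\mathbf d_k|^2-2(\lambda+\gamma)\langle\mathbf v-\mathbf x_k,\mathbf d_k\rangle\\
&\le(\gamma^2-\lambda^2)|\mathbf d_k|^2
=\begin{cases}-|\mathbf x_{k+1}-\mathbf x_k|^2,&k\notin K,\\ \alpha M_{k+1},&k\in K.\end{cases}
\end{aligned}
\tag{4}
$$

## 3. CONVERGENCE OF THE SEQUENCE

We may assume that no iterate lies in $C^*$. Let $R=\{k+1:k\in K\}$ be the set of indices reached by a big step. The proof has two parts.

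(i) For all $r\in R$, $l>r$ and $\mathbf v\in C^*$,

$$|\mathbf x_l-\mathbf v|^2\le|\mathbf x_r-\mathbf v|^2-(1-\alpha)f(\mathbf x_r). \tag{5}$$

(ii) The sequence $\{\mathbf x_k\}$ converges to a point of $C^*$.

**Proof of (i).** Add (4) for $k=r,\dots,l-1$. Each $M_{k+1}$ that occurs is the sum of the squared lengths of the ordinary steps since the preceding big step. These steps lie in the range of summation, because $r-1\in K$. Thus the squared length of each ordinary step in the range is subtracted once, and is added back at most once, with the factor $\alpha$. The step with index $r$ is ordinary. Discarding the nonpositive contributions of all the others, we get

$$|\mathbf x_l-\mathbf v|^2-|\mathbf x_r-\mathbf v|^2\le-(1-\alpha)|\mathbf x_{r+1}-\mathbf x_r|^2.$$

Since $|\mathbf x_{r+1}-\mathbf x_r|^2=\lambda_{r+1}f(\mathbf x_r)\ge f(\mathbf x_r)$, this proves (5).

**Proof of (ii).** Fix $\mathbf v\in C^*$. By (5) the sequence is bounded, so there are indices $r_1<r_2<\cdots$ in $R$ such that $\mathbf x_{r_p}$ tends to some point $\mathbf a$. Take $r=r_p$ and $l=r_{p+1}$ in (5), and let $p\to\infty$. Both squared distances tend to $|\mathbf a-\mathbf v|^2$, so $(1-\alpha)f(\mathbf a)\le0$, that is, $\mathbf a\in C^*$.

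We may therefore take $\mathbf v=\mathbf a$ in (5), which gives

$$\sup_{l>r_p}|\mathbf x_l-\mathbf a|\le|\mathbf x_{r_p}-\mathbf a|\longrightarrow0\qquad(p\to\infty).\qquad\square$$

We have thus proved the main result of [5].

**Theorem (Crombez).** *Let $C_1,\dots,C_n$ be closed convex subsets of $\mathbb R^m$ with nonempty intersection $C^*$, let $J>N>2$ be integers, and let $0<\alpha<1$. For every $\mathbf x_0\in\mathbb R^m$, the sequence generated by the Algorithm converges to a point of $C^*$.*

**Remark on the scope of the proof.** The sets entered only through (3) and the fact that $f$ is continuous and nonnegative with zero set $C^*$. The periodicity of $K$ played no role. The same proof therefore covers the following variants, of which the first two were suggested without proof in [5].

a. The weights $\frac1n$ in $f$ and $\mathbf d_k$ may be replaced by fixed positive weights with sum $1$.

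b. The set $K$ may be any infinite set of positive integers of which no two are consecutive. Here $M_{k+1}$ is summed over the ordinary steps since the preceding big step (since the start, for the first big step). The gaps in $K$ need not be bounded, and $K$ may be chosen while the iteration runs.

c. In [5] the algorithm is also stated for a linear subspace $\mathcal D$ and a closed convex subset $\mathcal F$ of a Euclidean space, with $C^*=\mathcal D\cap\mathcal F\ne\emptyset$ and $\mathbf x_0\in\mathcal D$. For this version we work in $\mathcal D$, with $f(\mathbf x)=|P_{\mathcal F}\mathbf x-\mathbf x|^2$ and $\mathbf d_k=P_{\mathcal D}(P_{\mathcal F}\mathbf x_k-\mathbf x_k)$. Then (3) holds because $P_{\mathcal D}$ does not increase norms and does not change inner products with $\mathbf v-\mathbf x_k\in\mathcal D$.

## 4. AN EXAMPLE AND CONCLUDING REMARKS

This section is not needed for the proof. It shows that the Theorem fails for $\alpha=1$, already for two lines in the plane.

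Define $\theta\in(\pi/4,\pi/3)$ by $\cos2\theta=-1/16$. Put $\theta'=\theta-\pi/3$ and $\tau=\sqrt{-\tan\theta\tan\theta'}$. Let $C_1,C_2$ be the lines $y=\pm\tau x$, so that $C^*=\{\mathbf 0\}$. For lines the obtuse-angle property is an equality. Hence so are the second inequality of (3) and the inequality in (4).

It follows that $\mathbf w_{k+1}=\mathbf x_k+\lambda_{k+1}\mathbf d_k$ is the orthogonal projection of $\mathbf x_k$ onto $\mathbf d_k^{\perp}$. For $\mathbf x_k=(x,y)$ we have $\mathbf d_k=-(\tau^2x,y)/(1+\tau^2)$, and by the choice of $\tau$,

$$\tau^2\cos\theta\cos\theta'+\sin\theta\sin\theta'=0.$$

Thus, if $\mathbf x_k$ has one of the polar angles $\theta,\theta'$, then $\mathbf w_{k+1}$ has the other one, and $|\mathbf w_{k+1}|=|\mathbf x_k|/2$.

Take $\alpha=1$, $N=4$, $J=5$, and a point $\mathbf x_0\neq\mathbf 0$ with polar angle $\theta$. Then $\mathbf x_2$ and $\mathbf w_6$ have angle $\theta$, the point $\mathbf x_5$ has angle $\theta'$, and $|\mathbf w_6|=|\mathbf x_2|/16$. Adding the equalities (4) for $k=2,\dots,5$ gives $|\mathbf x_6|=|\mathbf x_2|$. The point $\mathbf x_6$ lies beyond $\mathbf w_6$ on the line from $\mathbf x_5$ through $\mathbf w_6$, and this line is perpendicular to $\mathbf w_6$. The polar angle of $\mathbf x_6$ is therefore

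$$\theta+\arccos(1/16)=\pi-\theta.$$

So $\mathbf x_6=S\mathbf x_2\ne\mathbf x_2$, where $S(x,y)=(-x,y)$. The reflection $S$ interchanges the two lines and hence commutes with the iteration. Consequently $\mathbf x_{2+4p}=S^p\mathbf x_2$ for all $p\ge0$, and the sequence diverges.

For the same two lines and $0<\alpha<1$, equality in (4) shows that every big step taken strictly increases the distance to $C^*$. The loss of monotonicity allowed in the Theorem therefore does occur, and the estimate (4) cannot be improved in general.
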